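# ADAPTIVE REGULATION OF DISCRETE-TIME SYSTEMS TO UNKNOWN THRESHOLDS WITH APPLICATION TO FREEWAYS WITH CAPACITY DROP

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how fast a freeway can be driven to its uncongested equilibrium of maximum throughput when the critical densities and capacities of its cells are unknown. We assume constant parameters within known bounds, exact measurements, and minimum inflows that clear any congestion within a known time. Each demand function is linear up to the critical density, beyond which it may fall by a jump of size at most $\Delta$ and with bounded slope. We construct one controller, independent of $\Delta$, which converges globally and exponentially if $\Delta=0$ and accumulates an error $O(1+\Delta\log\log T)$ over $T$ steps in general. For a bottleneck with a constant congested discharge, no controller improves on the order $\Delta\log\log T$, for almost every critical density. For a single bottleneck with enough storage, fed by one metered entrance, the optimal loss is determined asymptotically, including its constant.

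## 1. Introduction

Exponential convergence is difficult to retain in nonlinear adaptive control. Karafyllis, Kontorinaki and Papageorgiou [6] obtained it by coupling a nominal stabilizer with a dead-beat observer. They applied their scheme to a freeway with unknown exit rates, free-flow speeds and uncontrolled inflows, and suggested the equilibrium of maximum outflow as a possible target. However, their target must lie below known levels $\mu_i$, which lie strictly below the critical densities $\delta_i$. The observer does not estimate the $\delta_i$, although they limit the flow that the freeway can carry.

This work asks whether exponential convergence survives when the target is the true maximum and the $\delta_i$ are unknown. Uncongested measurements cannot distinguish a capacity from a larger one, so the controller has to overload the road. If the outflow jumps down at the critical density (capacity drop), even the slightest overload costs a fixed number of vehicles. For constant parameters and exact measurements, the answer depends on the size $\Delta$ of this jump.

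1. Under assumptions (A1)–(A3) below, one controller achieves an error of at most $M\exp(-\sigma t)+M\Delta$ and an accumulated error of at most $M(1+\Delta\log_2\log_2T)$. This holds for any placement of metered ramps and bottlenecks, any initial state and any merging priorities (Theorem 3.1).
2. If a bottleneck discharges at a constant reduced rate when congested, then for any controller its outflow converges to capacity for at most countably many critical densities. For almost every critical density, the loss is at least $(\Delta-o(1))\log_2\log_2T$ (Theorem 3.3).
3. Suppose that such a bottleneck is the last of $n$ cells, has enough storage, and is fed by one entrance through cells that are crossed in one step. If $\varphi$ is the congested discharge and $b<\varphi$ the minimum inflow, then for almost every critical density the optimal loss is asymptotic to
$$\Delta\left(n+\left\lceil\frac{n\Delta}{\varphi-b}\right\rceil\right)\log_2\log_2T$$
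(Theorem 3.4).

Unknown critical densities are a long-standing concern in traffic control. Set-point estimators were proposed in [11] and, with a Lyapunov analysis, in [12]. Extremum seeking [13] reaches a neighborhood of the optimum of a smooth bottleneck map. The simulations in [5] show that an overestimated set point causes repeated breakdowns, while an underestimated one wastes flow. Two recent schemes treat capacity drop with unknown parameters. The predictive controller of [9] keeps the queues bounded for every feasible constant demand, which does not require the capacity to be located. The algorithm of [3] probes a single bottleneck periodically, and obtains bounded queues and estimation errors under noise. These works cover features that we omit. To our knowledge, neither global exponential convergence to the exact optimum nor a lower bound on the cost of finding it has been proved for such models.

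The order $\log\log T$ is known for static threshold search, from Karp, Koutsoupias, Papadimitriou and Shenker [7] and from Kleinberg and Leighton [8], who proved matching bounds for posted prices. We borrow their idea of scanning from below with a step that is repeatedly squared. In those problems a query can be placed at will, and its effect lasts one period. On a freeway, the query is a state that must be reached from a distant ramp, bottlenecks interact, and an overload can grow until it is removed. Our controller uses a slowly moving reference, as in reference governors [4], and a contracting and expanding scale, as in the zooming method of [1]. Its step is adapted to the observed cost of past overloads, which gives both regimes at once. The exact constant rests on a new lower bound, which counts only the overloads against which the controller has taken no precaution.

Section 2 contains the general upper and lower bounds. Section 3 applies them to the freeway model, and Section 4 concludes.

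**Notation.**
* $|x|$ is the maximum norm. Inequalities between vectors and the minimum $x\wedge y$ are componentwise. A scalar added to a vector is added to every component.
* $\Lambda(T):=\log_2\log_2T$ for $T\ge4$.
* $C$ denotes positive constants, which may change from line to line. They depend only on the data declared known to the controller.

## 2. Regulation Of Systems With Unknown Thresholds

Consider the discrete-time system
$$x^+=\Phi(d,x,z,\lambda),\qquad \alpha=\Psi(d,x,z,\lambda)\in\{0,1\}, \tag{2.1}$$
with state $x\in S\subseteq\Re^n$, disturbance $d\in D$ and inputs $z\in\Re^q$, $\lambda\in(0,1]$. The input $z$ is a guess of an unknown threshold $\theta\in[0,1]^q$, the input $\lambda$ is a safety margin, and $\alpha=1$ is an *alarm*. At time $t$ the controller knows the states up to time $t$ and the alarms up to time $t-1$.

The maps $\Phi,\Psi$ and a constant $\Delta\ge0$ are unknown. The controller knows a norm $\|\cdot\|$, a map $\xi:\Re^q\times[0,1]\to\Re^n$, an integer $N\ge1$ and constants $K\ge1$, $\rho,\eta\in(0,1)$. The target is $x^*:=\xi(\theta,0)$. We say that $x$ is *locked* to $(z,\lambda)$ if $\|x-\xi(z,\lambda)\|\le\eta\lambda$. The following assumptions are required for all states, inputs and disturbances.

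**(H1)** *It holds that $\|x-x^*\|\le K$, that $\|\xi(z,\lambda)-\xi(z',\lambda')\|\le K(|z-z'|+|\lambda-\lambda'|)$, and that*
$$\|x^+-x^*\|\le K\left(\|x-x^*\|+|z-\theta|+\lambda+\Delta\right). \tag{2.2}$$
*If $\alpha=0$, then $\|x^+-\xi(z,\lambda)\|\le\rho\|x-\xi(z,\lambda)\|$.*

**(H2)** *Let $x$ be locked to $(z,\lambda)$. If $z\le\theta$, then $\alpha=0$. If $\alpha=0$, then $z\le\theta+K\lambda$.*

**(H3)** *Let $(z,\lambda)$ be held constant for $N$ steps, with $z\le\theta$ and $\lambda\ge\min\left(1,K(\|x(0)-x^*\|+|z-\theta|+\Delta)\right)$. Then $x(N)$ is locked to $(z,\lambda)$.*

Assumption (H2) provides only a comparison with the threshold, in place of the dead-beat observability assumed in [6]. Assumption (H3) says that a sufficiently large retreat removes an overload.

Define $\nu:=\eta(1-\rho)/(2K)$ and $\Gamma:=(2K)^{N+6}$. The controller first applies $(z,\lambda)=(0,1)$ for $N$ steps. It then runs rounds $j=0,1,\dots$, starting from $\ell_0=1$, $E_0=0$. In round $j$ it sets
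$$w_j:=2+E_j/\ell_j,\qquad \ell_{j+1}:=\ell_j/w_j,\qquad \lambda_j:=\ell_{j+1}/(2K), \tag{2.3}$$
and executes the following three phases for each $i=1,\dots,q$ in turn.

* **Approach.** While $\lambda>\lambda_j$, apply $(z,\lambda)$ for one step and replace $\lambda$ by $\max(\lambda_j,(1-\nu)\lambda)$. Then apply $(z,\lambda_j)$ for $\lceil w_j\rceil$ steps.
* **Scan.** Apply $(z,\lambda_j)$ for one step. If there is no alarm, increase $z_i$ by $\nu\lambda_j$ and repeat. At the first alarm, decrease $z_i$ by $\ell_{j+1}$ and stop.
* **Recovery.** Set $\mu_0:=\ell_j$. For $k=1,2,\dots$, set
$$\mu_k:=6K^2\max(\mu_{k-1},R_{k-1}), \tag{2.4}$$
and apply $(z,\lambda)$ with $\lambda=\min(1,\mu_k)$ for a block of $N$ steps. Here $R_k$ is the largest value of $\|x-\xi(z,0)\|$ from the start of the phase to the end of block $k$, and $R_0$ is its initial value. Stop after the first block $k^*$ that ends in a locked state, and record $\bar\mu:=\mu_{k^*+1}$.

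At the end of the round, $E_{j+1}$ is defined as the largest of $E_j$ and the $q$ numbers $\bar\mu-\Gamma^2\ell_j$.

**Theorem 2.1:** *Under (H1)–(H3) there exist $M,\sigma>0$, depending only on $q,K,N,\rho,\eta$, with the following property. For every initial state and disturbance sequence, the error $e(t):=\|x(t)-x^*\|+|z(t)-\theta|+\lambda(t)$ of the closed-loop system satisfies*
$$e(t)\le M\exp(-\sigma t)+M\Delta\quad\text{for all }t\ge0, \tag{2.5}$$
$$\sum_{t<T}e(t)\le M\left(1+\Delta\Lambda(T)\right)\quad\text{for all }T\ge4. \tag{2.6}$$

**Remark:** The number $\ell_j$ bounds the remaining uncertainty in $\theta$, and $E_j$ measures the observed effect of the jump $\Delta$. While $E_j=0$, each round halves the uncertainty. Once $E_j>\ell_j$, each round at least squares the ratio $\ell_j/E_j$.

We first estimate the cost of a Recovery.

**Lemma 2.2:** *Suppose that a Recovery of round $j$ starts with $\theta-\ell_j\le z\le\theta$ and $R_0\le5K^2(\ell_j+\Delta)$. Then it terminates, $\bar\mu\le\Gamma^2(\ell_j+4K\Delta)$, and the sum of $\ell_j+e(t)$ over its steps is at most $2N\bar\mu$.*

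**Proof:** We have $\|\xi(z,0)-x^*\|\le K\ell_j$. Hence, at the start of block $k$,
$$\|x-x^*\|+|z-\theta|\le R_{k-1}+2K\ell_j\le\mu_k/(2K). \tag{2.7}$$
By (H3), block $k$ is the last one if $\mu_k\ge2K\Delta$. Since $\mu_k\ge6\mu_{k-1}$, the phase terminates, and $\mu_{k^*-1}\le\ell_j+2K\Delta$.

By (2.2), the quantity $e(t)+\Delta$ grows by a factor of at most $2K$ per step while the input is constant. Together with (2.7), this gives $\|x-x^*\|\le2(2K)^N(\mu_k+\Delta)$ throughout block $k$, including its final state. Therefore
$$R_k\le3(2K)^{N+1}(\mu_k+\Delta),$$
and this also holds for $k=0$ by hypothesis. It follows that $\mu_{k+1}\le\Gamma(\mu_k+\Delta)$ for $0\le k\le k^*$. Two applications of this inequality give the bound on $\bar\mu$.

Finally, during block $k$ we have $\ell_j+e(t)\le R_k+(K+3)\mu_k\le\mu_{k+1}$. Summing the geometrically increasing numbers $\mu_{k+1}$ gives the last assertion. ◁

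**Proof of Theorem 2.1:** Suppose that $x$ is locked to $(z,\lambda)$, that $\alpha=0$, and that $|z'-z|+|\lambda'-\lambda|\le\nu\lambda$. By (H1),
$$\|x^+-\xi(z',\lambda')\|\le\rho\eta\lambda+K\nu\lambda\le\eta(1-\nu)\lambda\le\eta\lambda', \tag{2.8}$$
so $x^+$ is locked to $(z',\lambda')$.

We show by induction that every Approach of round $j$ starts in a locked state, with $\lambda\ge\lambda_j$ and $\theta-\ell_j\le z\le\theta$. For the first Approach this follows from (H3). By (H2) and (2.8), an Approach produces no alarm and preserves the lock.

The lock also persists during the Scan, up to and including the step with the alarm. By (H2), that step exists and is not the first one. At that step $z_i>\theta_i$, since the other components do not exceed their thresholds. The preceding step had no alarm, so
$$z_i\le\theta_i+(K+\nu)\lambda_j\le\theta_i+\ell_{j+1}.$$
After the correction we therefore have $\theta_i-\ell_{j+1}\le z_i\le\theta_i$.

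At the alarm, $\|x-x^*\|\le2K\ell_j$ and $|z-\theta|+\lambda_j\le2\ell_j$. Thus (2.2) gives $R_0\le5K^2(\ell_j+\Delta)$, and Lemma 2.2 applies. The Recovery ends in a locked state with $\lambda\ge\ell_j$, which completes the induction. Moreover,
$$E_j\le E_{j+1}\le4K\Gamma^2\Delta,\qquad \bar\mu\le\Gamma^2\ell_j+E_{j+1}\ \text{ in round }j. \tag{2.9}$$

Put $\ell_{-1}:=1$ and $B_j:=\ell_{j-1}+E_{j+1}$. We claim that
$$\sum_{t\text{ in round }j}\left(\ell_j+e(t)\right)\le CB_j. \tag{2.10}$$
The Recoveries contribute at most $CB_j$, by Lemma 2.2 and (2.9). At all other steps the state is locked, so $e(t)\le C(\ell_j+\lambda(t))$. By (2.9), each Approach starts with $\lambda\le CB_j$. Since $\lambda$ decreases geometrically, the steps with $\lambda>\ell_j$ contribute at most $CB_j$. The remaining steps of an Approach and a Scan number at most $Cw_j$, because $\ell_j/\lambda_j=2Kw_j$. They contribute at most $Cw_j\ell_j=C(2\ell_j+E_j)$. This proves (2.10).

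The initial $N$ steps have $e(t)\le K+2$. Let $t$ belong to round $j$. If $\ell_{j-1}\le\Delta$, then $e(t)\le C\Delta$ by (2.9) and (2.10). Otherwise, (2.3) and (2.9) give $B_m\le C\ell_{m-1}\le C\ell_m$ for all $m\le j$. By (2.10), each of these rounds lasts at most $C$ steps, so $t\le C(j+1)$. Since $e(t)\le C\ell_{j-1}\le C2^{-j}$, estimate (2.5) follows.

For (2.6), we may assume that $T-1$ belongs to some round $J$. By (2.10),
$$\sum_{t<T}e(t)\le C+C\sum_{j\le J+1}E_j.$$
Let $j_0$ be the first index with $E_j>\ell_j$, possibly $j_0=\infty$. The terms with $j<j_0$ add up to at most 2. From (2.3) and $E_{j+1}\ge E_j$ we get $w_{j+1}-1\ge(w_j-1)^2$. If $j_0$ is finite, then $w_{j_0}>3$, and so $w_{j_0+k}\ge2^{2^k}$. Each completed round $j<J$ has lasted at least $w_j$ steps, so $w_j\le T$. Hence at most $\Lambda(T)+3$ indices satisfy $j_0\le j\le J+1$. Each contributes at most $C\Delta$, which proves (2.6). ◁

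We turn to the lower bound. A *search rule* is a map $p$ from finite binary words to $\Re$. For a threshold $\delta\in\Re$ it generates the values $p_t:=p(\alpha_0\dots\alpha_{t-1})$, where $\alpha_t=1$ (an alarm) if $p_t>\delta$, and $\alpha_t=0$ otherwise. Define
$$U_T:=\sum_{t<T}\max(0,\delta-p_t),\qquad Z_T:=\sum_{t<T}\alpha_t.$$

Fix an integer $m\ge0$ and a tolerance $\chi>0$. Call a word $y$ *steady* if $y=y'0$ for some word $y'$ and
$$|p(y0^j)-p(y')|\le\chi\quad\text{for }j=0,\dots,m,$$
where $0^j$ is a string of $j$ zeros. An alarm at time $t$ is a *surprise* if $\alpha_0\dots\alpha_{t-1}$ is steady. Thus, at a surprise, the rule would have stayed nearly constant for $m$ more steps in the absence of alarms. Let $Z'_T$ be the number of surprises before time $T$.

**Theorem 2.3:** *For every search rule and all $m,\chi$, the following hold.*

1) *For all but countably many $\delta$, either there are infinitely many alarms or $\limsup p_t<\delta$.*

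2) *For Lebesgue almost every $\delta$,*
$$\liminf_{T\to\infty}\frac{\max\left(\sqrt{U_T+Z_T},\,Z'_T\right)}{\Lambda(T)}\ge1. \tag{2.11}$$

The second statement comes from the following estimate.

**Lemma 2.4:** *Let $B>0$ and $Q:=(m+2)(1+B/\chi)$. Let $k,l\ge0$, $s\ge1$ and $T\ge(l+1)s^{2^k}$ be integers. For every search rule, the set of thresholds with $U_T\le B$, $Z_T\le l$ and $Z'_T\le k$ has measure at most $(Q+2)^lB/s$.*

**Proof:** Denote the set by $\Omega$; it is a finite union of intervals. If $\delta\in\Omega$ produces no alarm before time $s$, then $\bar p\le\delta\le\bar p+B/s$, where $\bar p:=\max_{t<s}p(0^t)$. Such thresholds have measure at most $B/s$. This settles the case $l=0$. We proceed by induction on $l$, for all rules and all $k,s,T$.

Consider the times $t<s$ at which some $\delta\in\Omega$ has its first alarm. We may assume that there is one. Let $t^*$ be the largest, attained by $\delta^*$. Then $p(0^t)\le\delta^*$ for all $t<t^*$. At most $B/\chi$ of these times are *low*, in the sense that $p(0^t)<\delta^*-\chi$. The word $0^t$ is steady whenever $t\ge1$, $t+m<t^*$, and none of $t-1,\dots,t+m$ is low. Consequently, at most $Q$ of the words $0^t$ with $t\le t^*$ are not steady.

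After a first alarm at time $t<s$, the search continues with the rule $y\mapsto p(0^t1y)$, and the later surprises are exactly the surprises of this rule. We apply the induction hypothesis to it with horizon $T-s\ge ls^{2^k}$.

If $0^t$ is not steady, we use the parameters $(k,l-1,s)$. If $0^t$ is steady, then $k\ge1$, and we use $(k-1,l-1,s^2)$. The measure of $\Omega$ is therefore at most
$$\frac Bs+Q(Q+2)^{l-1}\frac Bs+s(Q+2)^{l-1}\frac B{s^2}\le(Q+2)^l\frac Bs.\qquad ◁$$

**Proof of Theorem 2.3:** If there are finitely many alarms, then $\limsup p_t\le\delta$. The alarm sequence determines $\limsup p_t$, and only countably many binary sequences are eventually zero. This proves the first statement.

Apply Lemma 2.4 with $B=l=k^2$, $s=2^{k^3}$ and $T_k:=(k^2+1)s^{2^k}$. Since $Q=O(k^2)$, the resulting measures are summable over $k$. By the Borel–Cantelli lemma, for almost every $\delta$ and all large $k$, the numerator in (2.11) exceeds $k$ at $T=T_k$. The numerator is non-decreasing in $T$, and $\Lambda(T_{k+1})=k+O(\log k)$. This gives (2.11). ◁

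## 3. Application to Freeways with Unknown Capacities

### *3.I. The model and its best equilibrium*

We use the model of [6], an extension of the cell transmission model [2]. We also allow empty cells and cells that are crossed in one step. There are $n\ge1$ cells, and cell $i$ holds $x_i\in[0,a_i]$ vehicles. It has a demand function $f_i\ge0$ and a supply function
$$g_i(s):=\min(q_i,c_i(a_i-s)),\qquad q_i>0,\ c_i\in(0,1].$$
A fraction $\beta_i\in(0,1]$ of its outflow $F_i$ continues to cell $i+1$; in [6] this fraction is written $1-P_i$. With attempted external inflows $v_i$, the dynamics are
$$x_i^+=x_i-F_i+\min\left(g_i(x_i),\,v_i+\beta_{i-1}f_{i-1}(x_{i-1})\right), \tag{3.1}$$
where terms with index 0 are omitted. The outflows are $F_n=f_n(x_n)$ and, for $i<n$,
$$F_i=(1-d_{i+1})\min\left(f_i(x_i),\frac{\max(0,g_{i+1}(x_{i+1})-v_{i+1})}{\beta_i}\right)+d_{i+1}\min\left(f_i(x_i),\frac{g_{i+1}(x_{i+1})}{\beta_i}\right). \tag{3.2}$$
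The merging priorities $d_i(t)\in[0,1]$ are arbitrary.

The inflow vector lies in $V:=\prod_i[v_i^0,\bar v_i]\subseteq\Re^n_+$. For $i$ in a known set $R$ of metered ramps, the bounds are known and the controller selects $v_i$. For $i\notin R$, the inflow $v_i^0=\bar v_i$ is an unknown constant. We choose the unit so that $a_i\le1$ and $\bar v_i\le1$.

As in [6], the states and the flows $F_i$, $\beta_iF_i$ are measured. A *controller* is any map which selects the metered inflows at time $t$ from the states up to time $t$ and the flows up to time $t-1$.

**(A1)** *There exist $r_i\in(0,1]$, $\delta_i\in(0,a_i]$ and $L,\Delta\ge0$ such that $f_i(s)=r_is$ for $s\le\delta_i$, and*
$$r_i\delta_i-\Delta-L(s-\delta_i)\le f_i(s)\le r_i\delta_i\quad\text{for }s>\delta_i.$$

Every demand function admitted in [6] satisfies (A1) for some $\Delta$, and the $L$-Lipschitz ones satisfy it with $\Delta=0$. Under (A1), the set $S:=\prod_i[0,a_i]$ is invariant.

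Define the non-negative matrix $A$ by $(Ax)_i:=(1-r_i)x_i+\beta_{i-1}r_{i-1}x_{i-1}$. We call a step *free* if $x^+=Ax+v$ and $F_i=r_ix_i$ for all $i$. By (3.1), (3.2) and (A1), this happens exactly when
$$x_i\le\delta_i\quad\text{and}\quad v_i+\beta_{i-1}r_{i-1}x_{i-1}\le g_i(x_i)\quad\text{for all }i. \tag{3.3}$$

The equilibria of $x^+=Ax+v$ with $v\in V$ form the compact convex set
$$\mathcal E:=\left\{x:\ v_i^0\le r_ix_i-\beta_{i-1}r_{i-1}x_{i-1}\le\bar v_i\text{ for all }i\right\}. \tag{3.4}$$
Each inequality in (3.4) is preserved under componentwise maxima and minima. The least element of $\mathcal E$ is $x^0:=(I-A)^{-1}v^0$, and the greatest is $\bar x:=(I-A)^{-1}\bar v$.

Let $\kappa_i'$ be the zero of $g_i(s)-r_is$, and put $\kappa_i:=\min(\delta_i,\kappa_i')$. By (3.3), the uncongested equilibria of the freeway, that is, those whose steps are free, are the points of $\mathcal E$ with $x\le\kappa$.

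**(A2)** *It holds that $v_1^0>0$. There exists $\varepsilon\in(0,1)$ such that $r_i\ge\varepsilon$, $\beta_i\ge\varepsilon$ and $x^0+\varepsilon\le\kappa$.*

**(A3)** *There exists an integer $N_0\ge0$ such that, under the constant inflow $v^0$, every step $t\ge N_0$ is free, for all initial states and priorities.*

For the freeways of [6], assumption (A3) follows by iterating inequality (3.44) of that paper under its smallness condition (3.45).

The uncongested equilibria form a non-empty compact set which is closed under maxima. It therefore has a greatest element $x^*$. Among uncongested equilibria, $x^*$ maximizes the outflow of every cell, and hence the throughput. We write $v^*:=(I-A)x^*$ and $F_i^*:=r_ix_i^*$.

### *3.II. Global Regulation to Maximum Throughput*

**Theorem 3.1:** *Let $n,\varepsilon,L,N_0$, the set $R$ and the bounds of the metered inflows be given. There exist a controller and constants $M,\sigma>0$, depending only on these data, with the following property. For every freeway satisfying (A1)–(A3), every initial state and every sequence of priorities, the error*
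$$\tilde e(t):=|x(t)-x^*|+|v(t)-v^*|+|F(t)-F^*|$$
*satisfies, for all $t\ge0$ and $T\ge4$,*
$$\tilde e(t)\le M\exp(-\sigma t)+M\Delta,\qquad \sum_{t<T}\tilde e(t)\le M\left(1+\Delta\Lambda(T)\right). \tag{3.5}$$

**Remark:** The controller is not told $\Delta$, the parameters $r_i,\beta_i,\delta_i,q_i,c_i,a_i$, the congested branches, or which cells are bottlenecks. It starts from a fixed internal state, and (3.5) is a convergence estimate rather than the stability estimate of [6]. This difference is unavoidable: an uncongested rest point of a time-invariant closed loop remains a rest point when the capacities are increased.

The next lemma shows that the deviation from linear dynamics is governed by the excess over $(x^*,v^*)$ alone. A large retreat therefore does not increase it.

**Lemma 3.2:** *Let $x\in S$, $v\in V$ and $\pi:=\max_i\max(0,x_i-x_i^*,v_i-v_i^*)$. Under (A1) and (A2),*
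$$|x^+-Ax-v|\le C(\pi+\Delta), \tag{3.6}$$
$$|F-F^*|\le C\left(|x^+-x|+|v-v^*|+\pi\right). \tag{3.7}$$

**Proof:** The function $g_i$ is non-increasing and 1-Lipschitz, so $g_i(x_i)\ge g_i(x_i^*)-\pi\ge F_i^*-\pi$. On the other hand,
$$v_i+\beta_{i-1}f_{i-1}(x_{i-1})\le v_i+\beta_{i-1}r_{i-1}x_{i-1}\le F_i^*+2\pi.$$
Thus the attempted inflow of each cell exceeds its supply by at most $3\pi$. By (3.2), we get $0\le f_i(x_i)-F_i\le3\pi/\varepsilon$. Then (3.1) gives
$$\left|x_i^+-x_i+F_i-v_i-\beta_{i-1}F_{i-1}\right|\le C\pi. \tag{3.8}$$
Since $F_i^*=v_i^*+\beta_{i-1}F_{i-1}^*$, estimate (3.7) follows by induction on $i$.

Since $x_i^*\le\delta_i$, assumption (A1) gives $0\le r_ix_i-f_i(x_i)\le(1+L)\pi+\Delta$. Substitution in (3.8) yields (3.6). ◁

**Proof of Theorem 3.1:** The controller first applies the minimum inflows at times $0,\dots,N_0+n$. By (A3) and $v_1^0>0$, the last of these steps is free and has $x_i>0$ for all $i$. As in the observer of [6], this step reveals $r_i=F_i/x_i$, the fractions $\beta_i$, and $v^0=x^+-Ax$. From then on, $A$, $V$ and $\mathcal E$ are known, and free steps can be recognized.

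For $z\in\Re^n$, let $H(z)$ be the least element of $\mathcal E$ that dominates $z\wedge\bar x$. Then $H(x^*)=x^*$, and $z\le x^*$ implies $H(z)\le x^*$.

The map $H$ is Lipschitz. To see this, let $\omega_i:=\beta_1\cdots\beta_{i-1}/r_i\in[\varepsilon^n,1/\varepsilon]$ and $s:=\varepsilon^{-n}|z-z'|$. The vector $H(z)+s\omega$ satisfies every inequality in (3.4), except possibly $r_1x_1\le\bar v_1$. Hence $(H(z)+s\omega)\wedge\bar x$ belongs to $\mathcal E$, and it dominates $z'\wedge\bar x$. Therefore $H(z')\le H(z)+s\omega$. By symmetry, $|H(z)-H(z')|\le\varepsilon^{-n-1}|z-z'|$.

We apply Theorem 2.1 with $q=n$, $\theta=x^*$ and
$$\xi(z,\lambda):=(1-\lambda)H(z)+\lambda x^0,\qquad v:=(I-A)\xi(z,\lambda)\in V.$$
We set $\alpha=0$ if the step is free and $z\le\bar x$, and $\alpha=1$ otherwise. We use the weighted sum of [6] as a norm:
$$\|x\|:=\sum_{i=1}^n(n+1-i)|x_i|,\qquad |x|\le\|x\|\le n^2|x|.$$
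It satisfies $\|Ax\|\le\sum_i(n+1-i-r_i)|x_i|\le\rho\|x\|$, with $\rho:=1-\varepsilon/n$. Put $\eta:=\varepsilon^2/2$, and fix $N>N_0$ with $n^2\rho^{N-N_0}\le\eta/2$. We verify (H1)–(H3) for all sufficiently large $K$, writing $\xi$ for $\xi(z,\lambda)$.

*Assumption (H1).* The set $S$ is bounded, and $\xi$ is Lipschitz because $H$ is Lipschitz and $0\le H\le\bar x\le n/\varepsilon$. Inequality (2.2) follows from (3.6) and $|v-v^*|\le C(|z-x^*|+\lambda)$. On a free step, $x^+-\xi=A(x-\xi)$.

*Assumption (H2).* Let $x$ be locked, so that $|x-\xi|\le\eta\lambda$. The function $G_i(s):=g_i(s)-r_is$ vanishes at $\kappa_i'$ and decreases at a rate of at least $\varepsilon$. By the definition of $v$,
$$\left|g_i(x_i)-v_i-\beta_{i-1}r_{i-1}x_{i-1}-G_i(\xi_i)\right|\le2\eta\lambda=\varepsilon^2\lambda. \tag{3.9}$$
If $z\le x^*$, then $\xi\le\kappa-\varepsilon\lambda$ by (A2). Hence $x_i\le\delta_i$ and $G_i(\xi_i)\ge\varepsilon^2\lambda$. By (3.3) and (3.9) the step is free, and so $\alpha=0$.

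Conversely, let $\alpha=0$. Then (3.3) and (3.9) give $\xi\le\kappa+\varepsilon\lambda$. The point $(\xi+\lambda x^0)/(1+\lambda)$ belongs to $\mathcal E$ and is at most $\kappa$, so it is at most $x^*$. Thus $\xi\le x^*+\lambda$. Since $z\le\bar x$, we obtain
$$z\le H(z)=\xi+\lambda(H(z)-x^0)\le x^*+(1+n/\varepsilon)\lambda.$$

*Assumption (H3).* If $\lambda=1$, then $v=v^0$ and $\xi=x^0$. By (A3), $\|x(N)-x^0\|\le n^2\rho^{N-N_0}\le\eta$.

Otherwise $\lambda\ge Ke_0$, where $e_0:=\|x(0)-x^*\|+|z-x^*|+\Delta$. Whatever the value of $\lambda$,
$$v\le(I-A)H(z)\le v^*+Ce_0.$$
So the quantity $\pi$ of Lemma 3.2 satisfies $\pi(0)\le Ce_0$. Since $A$ is non-negative, (3.6) gives $\pi(t+1)\le C(\pi(t)+\Delta)$. Hence $\pi(t)\le Ce_0$ for $t\le N$. Also $\|x(0)-\xi\|\le Ce_0+n^2\lambda$, because $x^0\le H(z)\le x^*$. Using (3.6) again, we get
$$\|x(N)-\xi\|\le\rho^N\|x(0)-\xi\|+Ce_0\le\eta\lambda/2+C_1e_0,$$
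with $C_1$ independent of $K$. For $K\ge2C_1/\eta$, the state $x(N)$ is locked.

Theorem 2.1 now applies from time $N_0+n+1$. Before that time $\tilde e(t)\le3$, and afterwards (3.7) gives $\tilde e(t)\le C(e(t)+e(t+1))$. This proves (3.5). ◁

### *3.III. The Cost of Capacity Drop*

Fix a cell $k$ and a number $\varphi\in(0,r_ka_k)$. Consider the standard capacity drop model (see, e.g., [9])
$$f_k(s)=r_ks\ \text{ for }s\le\delta,\qquad f_k(s)=\varphi\ \text{ for }s>\delta, \tag{3.10}$$
with unknown $\delta\in(\varphi/r_k,a_k)$. The capacity is $\gamma:=r_k\delta$, and the drop is $\Delta:=\gamma-\varphi$. The capacity left unused up to time $T$ is
$$W(T):=\sum_{t<T}\left(\gamma-F_k(t)\right).$$
If cell $k$ is a bottleneck, in the sense that $x_k^*=\delta$, then $W(T)\le\sum_{t<T}\tilde e(t)$.

**Theorem 3.3:** *Let the other demand functions be as in (A1). Fix all data except $\delta$, including the initial state and the priorities, and fix a controller, which may depend on these data. Then $F_k(t)\to\gamma$ for at most countably many $\delta$. Moreover, for almost every $\delta$,*
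$$\liminf_{T\to\infty}W(T)/\Lambda(T)\ge\Delta.$$

**Proof:** Given a binary word $y$, run the closed loop for as many steps as $y$ has letters. Replace the demand of cell $k$ by $r_kx_k$ at a letter 0, and by $\min(\varphi,r_kx_k)$ at a letter 1. Let $p(y)$ be the final value of $x_k$. This search rule does not depend on $\delta$. By induction, the actual solution satisfies $x_k(t)=p_t$.

We always have $F_k(t)\le r_kp_t$, and $F_k(t)\le\varphi$ at an alarm. The first assertion therefore follows from part 1 of Theorem 2.3. The same inequalities give
$$W(T)\ge r_kU_T+\Delta Z_T\ge\max\left(\min(r_k,\Delta)(U_T+Z_T),\ \Delta Z_T'\right). \tag{3.11}$$
The second assertion follows from (2.11), since $\Lambda(T)^2/\Lambda(T)\to\infty$. ◁

The optimal coefficient depends on how quickly a ramp can end a breakdown. We determine it for the following *single-bottleneck road*. Let $a_i=q_i=c_i=\beta_i=1$, and let $f_i(s)=s$ for $i<n$. Cell $n$ obeys (3.10) with $r_n=r$. The only inflow is $v_1=u\in[b,1]$, where $0<b<\varphi$. Writing $x_0:=u$, the model becomes
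$$x_i^+=x_i-F_i+F_{i-1},\qquad F_{i-1}=\min(x_{i-1},1-x_i)\quad(1\le i\le n),\qquad F_n=f_n(x_n). \tag{3.12}$$
We let $\delta$ range over $(\varphi/r,\bar\delta]$, where
$$\bar\delta+r\bar\delta+n(r\bar\delta-\varphi)<1. \tag{3.13}$$
This condition says that the last cell can store the queue which forms before the entrance can react. It implies $\delta+\gamma<1$ and $2\gamma<1$. Hence $x^*=(\gamma,\dots,\gamma,\delta)$, and $W(T)$ is the lost throughput of the road. Define
$$\tau:=n+\left\lceil\frac{n\Delta}{\varphi-b}\right\rceil.$$

**Theorem 3.4:** *For the single-bottleneck road under (3.13), the following hold.*

1) *For every controller and every initial state, $\liminf_{T\to\infty}W(T)/\Lambda(T)\ge\tau\Delta$ for almost every $\delta\in(\varphi/r,\bar\delta]$.*

2) *There exists a controller, depending only on $n,r,\varphi,b,\bar\delta$, which achieves*
$$W(T)\le\tau\Delta\Lambda(T)+O(1)$$
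*from the initial state $(\varphi,\dots,\varphi,\varphi/r)$, for every $\delta\in(\varphi/r,\bar\delta]$ such that $n\Delta/(\varphi-b)$ is not an integer. The bounded term may depend on $\delta$.*

**Proof:** *Part 1.* We use the search rule from the proof of Theorem 3.3, with $m=n$.

**Claim:** If $\chi$ is sufficiently small, depending on $\delta$, then every surprise begins a run of at least $\tau$ consecutive alarms.

**Proof of Claim:** Shift time so that the surprise occurs at time 0, after the word $y=y'0$. Let $\tilde x(j),\tilde F(j)$ be the continuation in which all letters from time 0 onwards are 0. It has the same state and input at time 0 as the actual solution. Since $p(y')\le\delta<p(y)$ and $y$ is steady,
$$|\tilde x_n(j)-\delta|\le2\chi\quad\text{for }0\le j\le n.$$

We show by downward induction on $i=n-1,\dots,0$ that
$$\tilde F_i(j)=\tilde x_i(j)\in[\gamma-4\chi,\gamma+4\chi]\quad\text{for }0\le j\le i. \tag{3.14}$$
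The flow $\tilde F_{n-1}(j)=\tilde x_n(j+1)-(1-r)\tilde x_n(j)$ lies in this interval. For small $\chi$ it is less than $1-\tilde x_n(j)$, so it equals $\tilde x_{n-1}(j)$. Next, suppose that (3.14) holds for some $i\ge1$. Then $\tilde F_{i-1}(j)=\tilde x_i(j+1)$ lies in the interval for $j\le i-1$. It is less than $1-\tilde x_i(j)$, so it equals $\tilde x_{i-1}(j)$. This proves (3.14). In particular, $x_0(0),\dots,x_{n-1}(0)$ are within $4\chi$ of $\gamma$.

Consider the comparison solution with the same state and input at time 0, with $u=b$ afterwards, and with $F_n=\varphi$. By (3.13), no supply constraint is active in it when $\chi$ is small. Its last cell receives $x_{n-1}(0),\dots,x_0(0)$, and then $b$ at each step. At time $j$, the content of that cell therefore exceeds
$$\delta+\min(j,n)(\Delta-4\chi)-\max(0,j-n)(\varphi-b). \tag{3.15}$$
Since $(\tau-1-n)(\varphi-b)<n\Delta$, expression (3.15) is at least $\delta$ for all $j\le\tau-1$, if $\chi$ is small.

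To compare with arbitrary inputs, we use the cumulative counts $Y_i(j):=\sum_{s<j}F_i(s)$, following Newell [10]. By (3.12),
$$Y_0(j+1)=\min\left(Y_0(j)+u(j),\ 1-x_1(0)+Y_1(j)\right),$$
$$Y_i(j+1)=\min\left(x_i(0)+Y_{i-1}(j),\ 1-x_{i+1}(0)+Y_{i+1}(j)\right)\quad\text{for }1\le i<n,$$
and $Y_n(j+1)=Y_n(j)+\varphi$ at an alarm. These recursions are non-decreasing in $Y$ and $u$. As long as the alarms continue, the actual counts thus dominate those of the comparison solution. Hence $x_n(j)=x_n(0)+Y_{n-1}(j)-j\varphi$ exceeds (3.15). Induction on $j$ proves the Claim.

Each surprise follows a step without an alarm, so different surprises begin different runs. Therefore $Z_T\ge\tau(Z_T'-1)$. In (3.11), we may then replace $\Delta Z_T'$ by $\tau\Delta(Z_T'-1)$. For almost every $\delta$, estimate (2.11) holds for all rational $\chi>0$ simultaneously. This proves Part 1.

*Part 2.* As long as no supply constraint is active, the input $u(t)$ enters cell $n$ during step $t+n-1$. Until a breakdown occurs, the input
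$$u(t)=\zeta(t+n)-(1-r)\zeta(t+n-1) \tag{3.16}$$
therefore keeps $x_n$ on a prescribed sequence $\zeta$. Let $h_j:=c\,2^{-j-2^j}$, where $0<c\le(\varphi-b)/2$ is chosen below.

The controller works in stages $j=1,2,\dots$. Stage $j$ starts at a time $t_j$ with a known level $z_j\le\delta$, and with $x_n(t_j+n-1)=z_j$ already ensured. This holds for $t_1=0$ and $z_1=\varphi/r$. From time $t_j+n-1$, the sequence $\zeta$ stays at $z_j$ for $2^{2^{j-1}}$ steps and then rises by $h_j$ per step. The controller applies (3.16).

Let $s$ be the first time at which this sequence exceeds $\delta$. The controller detects it at time $s+1$, because $F_n(s)<rx_n(s)$. Put $z_{j+1}:=x_n(s)-h_j$, so that
$$z_{j+1}\le\delta<z_{j+1}+h_j.$$
The inflows of cell $n$ during steps $s,\dots,s+n-1$ have already been issued. They exceed $\gamma$ by $O(h_j)$, so the cell stays congested. The controller can thus compute
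$$X:=x_n(s+n)-z_{j+1}=n\Delta+O(h_j),\qquad X\ge h_j.$$
It sets $l:=\lceil X/(\varphi-b)\rceil$ and applies $u=\varphi-X/l\ge b$ at times $s+1,\dots,s+l$.

We have $X/l\ge\min(X,(\varphi-b)/2)\ge h_j$. Hence $x_n$ descends in $l$ equal steps, stays above $\delta$ until the last one, and reaches $z_{j+1}$ at time $s+n+l$. The next stage starts at $t_{j+1}:=s+l+1$.

Along this solution, all inputs and upstream contents lie in $[b,\gamma+O(c)]$, and $x_n\le\delta+n\Delta+O(c)$. The implied constants depend only on $n$. By (3.13), we can choose $c$, independently of $\delta$, so that the inputs are admissible and no supply constraint is ever active.

Stage $j$ has $n+l$ congested steps, each of which loses $\Delta$. Since $n\Delta/(\varphi-b)$ is not an integer, $n+l=\tau$ for all large $j$. For $j\ge2$, the stage has $O(2^{2^{j-1}})$ uncongested steps, each of which loses at most $h_{j-1}$. Their total is $O(2^{-j})$, which is summable. Finally, the $j$-th breakdown occurs no earlier than time $2^{2^{j-1}}$. At most $\Lambda(T)+1$ breakdowns therefore occur before time $T$, and Part 2 follows. ◁

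**Remark:** These roads show that the term $\Delta\Lambda(T)$ in (3.5) is optimal within the class of Theorem 3.1. Fix $n,r,\varphi$ and $b<\varphi^2/(2n^3)$. Assumptions (A1) and (A2) hold with $L=0$ and with $\varepsilon$ independent of $\delta$.

To verify (A3), note that the last cell $i$ with $x_i\ge|x|/2$ has $F_i\ge\varphi|x|/2$. Under $u=b$, this gives
$$\|x^+\|\le\|x\|-\sum_{i=1}^nF_i+nb\le\left(1-\frac{\varphi}{2n^2}\right)\|x\|+nb.$$
After a time independent of $\delta$, we have $|x|\le\varphi$, and all steps are free. The data of Theorem 3.1 thus remain fixed while $\Delta=r\delta-\varphi$ takes arbitrarily small values.

## 4. Concluding Remarks

Under (A1)–(A3), unknown capacities do not prevent global exponential convergence to the best uncongested equilibrium when the demand functions are Lipschitz. A capacity drop of the form (3.10) at a bottleneck rules out convergence for all but countably many critical densities. The loss that it forces is of order $\Delta\log\log T$, and one controller attains this order without knowing $\Delta$. On the single-bottleneck road, the optimal coefficient is the drop multiplied by the time needed to end an unexpected breakdown.

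The constants in Theorem 3.1 were not optimized, and the controller relies on exact measurements and constant parameters. Measurement noise and drifting capacities are not covered by these results.
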